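# The Least Representation Error of Poincaré Embeddings of Random Subspaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Grassmannian, Poincaré Disk, Representation Error, Lower Bounds, Dimensionality Reduction.

**Abstract:** This paper determines how small the representation error of a Poincaré embedding can be for $N$ independent uniform subspaces of $\mathbb G(m,r)$, with $r\le m/2$ and $m\to\infty$. In the disk, for $N\to\infty$ at any rate, the least squared error is asymptotic to the relative variance $\sigma^2\asymp 1/(rm)$ of the geodesic distance. An embedding that ignores the data reaches this value. Our main result, for $N\ge m^5$, gives the least squared error in the Poincaré ball of every dimension $k$, up to $o(1/k_*)$, where $k_*\asymp m^{3/2}r^{1/2}$ is explicit. For $k\le (m-1)(m+2)/2$, negative curvature improves on Euclidean space at this order below the threshold $k_*$, and not above it. If also $r=o(m)$, no dimension improves on the data-blind embedding by a constant fraction.

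## 1 INTRODUCTION

Collections of subspaces arise in principal component analysis, matrix completion, motion segmentation and tracking, and it is natural to want a picture of them. Li and Pimentel-Alarcón (2023) proposed GrassCaré, which draws points of the Grassmannian $\mathbb G(m,r)$ in the Poincaré disk. They bound its loss from above, and they assess it by the *representation error*, the Frobenius distance between the normalized matrices of true and drawn distances. In their experiments this error is lower than that of three planar methods. This leaves two questions. How much lower could any embedding go? And where does the advantage of the disk come from?

We answer both for data that represent the whole Grassmannian, namely uniformly random subspaces in high ambient dimension. Their distances are nearly equal. Many points can be made nearly equidistant in the disk, which is impossible in the plane. We show that asymptotically the disk offers nothing more: the distances of every embedding in it have vanishing correlation with the true ones.

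We then allow a Poincaré ball of any dimension $k$. For large samples we prove matching upper and lower bounds on the error, including the constant in the improvement over equidistant points. The improvement grows linearly in $k$ up to a critical dimension and then saturates. The lower bounds apply to all embeddings at all scales, however they are computed.

**Paper Organization.** Section 2 lists uses of the results, and Section 3 reviews earlier work. Section 4 defines the problem and the optimal embeddings. Section 5 states and proves the theorems. Sections 6 and 7 give examples and limitations.

## 2 APPLICATIONS

**Benchmarking.** Theorem 1 gives data on which a picture that ignores its input has vanishing, asymptotically optimal error. This picture is therefore a useful baseline whenever hyperbolic and planar methods are compared by representation error.

**Choosing Dimension and Curvature.** For large uniform samples, Theorem 2 says what each additional dimension gains, at what scale to draw, and when flat space does equally well.

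**Limits for a Given Dataset.** Lemmas 3 and 4 are deterministic. They bound how well any picture in the disk can follow the fluctuations of a distance matrix, using only the spectral norm and the largest entry of those fluctuations.

## 3 PRIOR WORK

The representation error is a monotone function of the scale-optimized *stress* of multidimensional scaling. For worst-case Euclidean data in $\mathbb R^k$, the optimal stress is of order $1/\sqrt k$ (Bartal et al., 2019, 2022). For equidistant data, the limiting Euclidean optimum was found by Buja et al. (1994); see also Damrich and Kobak (2026). These results have flat targets, and they do not resolve the small fluctuations of Grassmannian distances.

Conway et al. (1996) showed that projection matrices embed the *chordal* distance isometrically, and remarked that the geodesic distance has no Euclidean embedding. Our construction is a random projection of their map. Adams et al. (2020) and Lim and Mémoli (2024) study classical scaling of manifolds through the spectrum of a distance kernel. We also use such a spectrum, but our objective is not a low-rank approximation problem.

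On the hyperbolic side, Sarkar (2011) embedded trees almost isometrically in the disk. Our blind embedding is the case of a star. Sala et al. (2018) studied hyperbolic scaling, and we borrow their centering of the matrix of hyperbolic cosines. The rank bound and the polynomial minorant in our proof follow Alon (2003) and Delsarte et al. (1977). Lemma 2 is a simple estimate of the kind developed by Koltchinskii and Giné (2000). We know of no earlier determination of the optimal error for Grassmannians in hyperbolic space.

## 4 SETUP AND FORMULATION

Let $1\le r\le m/2$. Two subspaces with principal angles $\theta_1,\dots,\theta_r$ have geodesic distance $d=(\sum_\ell\theta_\ell^2)^{1/2}$. For an independent uniform pair, define

$$
\mu=\mathbb E d,\qquad \sigma^2=\frac{\operatorname{Var}d}{\mu^2},\qquad
k_*=\frac{r(m-r)\,\mu}{\mathbb E\left[d^{-1}\sum_\ell\theta_\ell\sin2\theta_\ell\right]}. \tag{1}
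$$

Write $h=1/k_*$ and $n=(m-1)(m+2)/2$.

Let $U_1,\dots,U_N$ be independent and uniform, with distances $d_{ij}$. Let $\mathbb D^k$ be the Poincaré ball of curvature $-1$. An *embedding* is a list of points $p_1,\dots,p_N$ in $\mathbb D^k$ or $\mathbb R^k$, not all equal, with distances $\delta_{ij}$. Its representation error is given by

$$
\varepsilon^2=\sum_{i,j}\left(\frac{d_{ij}}{\|d\|_F}-\frac{\delta_{ij}}{\|\delta\|_F}\right)^2 .
$$

We denote the infima over embeddings by $\varepsilon_*^2(\mathbb D^k)$ and $\varepsilon_*^2(\mathbb R^k)$. The error is invariant under scaling, so fixing the curvature loses nothing.

For $N\times N$ matrices we use normalized quantities. Set $\langle A,B\rangle=N^{-2}\sum A_{ij}B_{ij}$, $\|A\|^2=\langle A,A\rangle$ and $\operatorname{tr}A=N^{-1}\sum A_{ii}$. Let $\|A\|_{\rm op}$ be the spectral norm of $A/N$, and $\|A\|_\infty=\max|A_{ij}|$. For any $B$ and any positive semidefinite (PSD) $P$,

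$$
|\langle A,P\rangle|\le\|A\|_{\rm op}\operatorname{tr}P,\qquad
|\langle A,B\rangle|\le\|A\|_{\rm op}\sqrt{\operatorname{rank}B}\,\|B\|. \tag{2}
$$

Given a scale $\Lambda>0$, define three matrices with zero diagonal by

$$
J_{ij}=1,\qquad Z_{ij}=d_{ij}/\mu-1,\qquad Y_{ij}=\delta_{ij}/\Lambda-1\qquad(i\ne j).
$$

The *gain* of the embedding at this scale is

$$
\Gamma=\|Z\|^2-\|Z-Y\|^2=2\langle Z,Y\rangle-\|Y\|^2 .
$$

Computing the angle between the two distance matrices gives

$$
\varepsilon^2=2-2\sqrt{1-\frac{\|Z\|^2-\max_\Lambda\Gamma}{\|J+Z\|^2}}. \tag{3}
$$

We use two embeddings. The *blind embedding* places the points at fixed distinct angles on a circle of hyperbolic radius $R\to\infty$. Then $\delta_{ij}=2R+O(1)$ for $i\ne j$, so $Y\to0$ and $\Gamma\to0$ at the scale $\Lambda=2R$.

For the second, let $P_U$ be the projector onto $U$, and set

$$
\Phi(U)=\frac{P_U-(r/m)I}{\sqrt{r(1-r/m)}}.
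$$

This is a unit vector in the $n$-dimensional space of traceless symmetric matrices.

> **Algorithm 1.** *Input:* subspaces $U_i$, a dimension $k\le n$, and a scale $\Lambda$.
>
> 1. Draw a uniformly random orthogonal projection $\Pi$ of rank $k$, and identify its range with $\mathbb R^k$.
> 2. Set $\xi_i=\Pi\Phi(U_i)/|\Pi\Phi(U_i)|$.
> 3. Output $p_i=\tanh(R/2)\,\xi_i\in\mathbb D^k$, where $\cosh^2R=\cosh\Lambda$.
>
> For a Euclidean target, output $\xi_i$. After rescaling, this is the limit $\Lambda\to0$.

## 5 MAIN THEORETICAL RESULTS AND PROOFS

Throughout, $m\to\infty$, and $r$, $k$, $N$ may depend on $m$. Limits of random quantities are in probability.

**Theorem 1.** *Suppose $N\to\infty$, at any rate. Then*

$$
\varepsilon_*^2(\mathbb D^2)=(1+o(1))\,\sigma^2,\qquad \sigma^2\asymp\frac1{rm},
$$

*and the blind embedding is asymptotically optimal. Moreover, the Pearson correlation between $(d_{ij})_{i<j}$ and $(\delta_{ij})_{i<j}$ tends to zero uniformly over all embeddings in $\mathbb D^2$.*

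In words, on these data neither GrassCaré nor any replacement for it can explain a fixed fraction of the variation in the distances. Our main result shows what further dimensions can achieve. Define

$$
T(\Lambda)=\frac2\Lambda\tanh\frac\Lambda2,\qquad
\varphi(x)=\max_{0\le t\le1}\Big(2t-\frac{t^2}{x}\Big)=\begin{cases}x,&x\le1,\\ 2-1/x,&x\ge1.\end{cases}
$$

The function $T$ decreases from $1$ to $0$ on $(0,\infty)$.

**Theorem 2.** *Suppose $N\ge m^5$ and $k\ge2$, and let $x=\min(k,n)/k_*$. Then $k_*\asymp m^{3/2}r^{1/2}$, and the following hold.*

*(a) In the Poincaré ball,*
$$
\varepsilon_*^2(\mathbb D^k)=\sigma^2-\frac{\varphi(x)+o(1)}{4k_*}.
$$

*(b) If $k\le n$ and $x$ is bounded away from zero, then*
$$
\varepsilon_*^2(\mathbb R^k)=\sigma^2-\frac{2-1/x+o(1)}{4k_*}.
$$

*(c) If $k\le n$, every embedding in $\mathbb D^k$ with squared error within $o(1/k_*)$ of the optimum has a mean pairwise distance $\bar\delta$ satisfying $T(\bar\delta)=\min(x,1)+o(1)$.*

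In words, curvature helps only below the dimension $k_*$. Under the assumptions of (b), its benefit is

$$
\varepsilon_*^2(\mathbb R^k)-\varepsilon_*^2(\mathbb D^k)=\frac{(1-x)_+^2/x+o(1)}{4k_*}.
$$

Also, $\varphi\le2$ and $1/k_*\asymp\sigma^2\sqrt{r/m}$. So for $r=o(m)$, part (a) gives $\varepsilon_*^2(\mathbb D^k)\sim\sigma^2$ however large $k$ is.

The proofs use five lemmas. The first two describe the data, and the other three describe hyperbolic space. On pairs of subspaces, define the kernels

$$
z=d/\mu-1,\qquad \tau(U,V)=\Phi(U)\cdot\Phi(V),\qquad w=z+\tfrac{nh}{2}\,\tau .
$$

For a kernel, $\|\cdot\|_p$ is its $L^p$ norm and $\|\cdot\|_{\rm op}$ is the norm of its integral operator.

**Lemma 1.** *For large $m$, with absolute constants:*

1. *$|z|\le4$, $\ \mathbb P(|z|>s)\le2e^{-crms^2}$, and $\mathbb P(|\tau|>s)\le2e^{-cms^2}$.*
2. *$h\asymp m^{-3/2}r^{-1/2}$ and $\sigma^2\asymp1/(rm)$. In particular, $\sigma\asymp mh$.*
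3. *The operator $z$ acts as $-h/2$ on the coordinates of $\Phi$. Furthermore, $\|w\|_{\rm op}=O(h/\sqrt m)$ and $\|z\|_4+\|w\|_4=O(\sigma)$.*

*Proof.* Put $\alpha=r/m$, so that

$$
\tau=\frac{\sum_\ell\cos^2\theta_\ell-r\alpha}{r(1-\alpha)}.
$$

The traceless symmetric matrices form an irreducible $O(m)$-module. Hence $\mathbb E\Phi=0$ and $\mathbb E[\Phi\otimes\Phi]=I/n$. It follows that $\mathbb E\tau=0$ and $\|\tau\|_2^2=\|\tau\|_{\rm op}=1/n$.

Rotating a unit vector $u\in U$ toward a unit vector $v\in U^\perp$ gives $P_U''=2(vv^\top-uu^\top)$. Summing over orthonormal bases gives $\Delta\Phi=-2m\Phi$. Differentiating once gives

$$
|\nabla\tau|^2=\frac{\sum_\ell\sin^22\theta_\ell}{r^2(1-\alpha)^2}\le4.
$$

The Grassmannian has Ricci curvature $m-2$. We use two standard consequences (Bakry et al., 2014). A 1-Lipschitz function deviates from its mean by more than $s$ with probability at most $2e^{-(m-2)s^2/2}$. And by hypercontractivity, $\Delta f=-2mf$ implies $\|f\|_4\le3^{m/(m-2)}\|f\|_2$.

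We have $d\le\pi\sqrt r/2$ and $\mathbb Ed^2\ge\mathbb E\sum\sin^2\theta_\ell\ge r/2$. Thus $\sqrt r/\pi\le\mu\le\pi\sqrt r/2$. This proves part 1, and also $\sigma\le\|z\|_4=O((rm)^{-1/2})$.

Along a minimizing geodesic from $V$, the principal angles grow in proportion to $d$. Integration by parts therefore gives

$$
\mathbb E[z\tau]=\frac{\mathbb E[\nabla d\cdot\nabla\tau]}{2m\mu}
=-\frac{\mathbb E[d^{-1}\sum_\ell\theta_\ell\sin2\theta_\ell]}{2\mu\,r(m-r)}=-\frac h2. \tag{4}
$$

Let $\chi$ be the cosine of a uniformly chosen principal angle. The identities $\mathbb E\tau=0$ and $\mathbb E|\nabla\tau|^2=2m/n$ give

$$
\mathbb E\chi^2=\alpha,\qquad
\mathbb E[\chi^2(1-\chi^2)]=\frac{\alpha(1-\alpha)^2m^2}{m^2+m-2}\ge\alpha(1-\alpha)^3 .
$$

Hence $\mathbb E\chi^4\le3\alpha^2$. By Hölder's inequality,

$$
\alpha/8\le\big(\mathbb E[\chi(1-\chi^2)]\big)^{2/3}(3\alpha^2)^{1/3}.
$$

Since $\theta\sin2\theta\ge2\cos\theta\sin^2\theta$, the denominator of $k_*$ in (1) is at least $c\sqrt{r\alpha}$. By Cauchy–Schwarz it is at most $(\mathbb E\sum\sin^22\theta_\ell)^{1/2}\le2\sqrt{r\alpha}$. This gives the order of $h$. Equation (4) gives $\sigma\ge h\sqrt n/2$, which completes part 2.

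By James and Constantine (1974), $L^2(\mathbb G(m,r))$ is a sum of inequivalent irreducible $O(m)$-modules. Their highest weights are $2\nu$, where $\nu$ ranges over partitions with at most $r$ parts. The constants correspond to $\nu=\emptyset$, and the coordinates of $\Phi$ to $\nu=(1)$. The invariant operator $z$ is scalar on each module. It is $0$ on the constants and, by (4), $-h/2$ on the coordinates of $\Phi$. So $w$ vanishes on both, and $\|w\|_2\le\sigma$.

Every other module has dimension at least $cm^3$. Indeed, by Weyl's formula, adding a dominant weight does not decrease the dimension. Each remaining $2\nu$ is a dominant weight plus $(4)$, $(2,2)$, or $(1^j)$ with $3\le j\le m/2$. The first two have dimension of order $m^4$, and the last at least $\frac12\binom m3$. Hence $\|w\|_{\rm op}=O(\sigma m^{-3/2})=O(h/\sqrt m)$.

Finally, hypercontractivity gives $nh\|\tau\|_4=O(h\sqrt n)=O(\sigma)$. $\square$

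**Lemma 2.** *Let $f$ be a symmetric kernel in $L^4$. Set $A_{ij}=f(U_i,U_j)$ for $i\ne j$, and $A_{ii}=0$. Then*

$$
\|A\|_{\rm op}^2\le\|f\|_{\rm op}^2+O_{\mathbb P}\big(\|f\|_4^2/\sqrt N\big).
$$

*Proof.* Let $f_i=f(U_i,\cdot)$, and let $H$ be the Gram matrix of these functions in $L^2$. Then $\|H\|_{\rm op}$ is the norm of $N^{-1}\sum f_i\otimes f_i$. The mean of this operator is the square of the operator $f$, and its Hilbert–Schmidt variance is at most $\|f\|_4^4/N$.

For $i\ne j$, condition on $U_i,U_j$. The entry $(A^2/N)_{ij}$ has mean $(1-2/N)H_{ij}$, and its expected conditional variance is at most $\|f\|_4^4/N$. The diagonal entries of both matrices have second moments at most $\|f\|_4^4$. Therefore

$$
\mathbb E\|A^2/N-(1-2/N)H\|^2\le5\|f\|_4^4/N .
$$

Since $\|A^2/N\|_{\rm op}=\|A\|_{\rm op}^2$, the claim follows. $\square$

**Lemma 3.** *Let $A$ be symmetric with zero diagonal, and put $a=\|A\|_{\rm op}$ and $\eta=\|A\|_\infty$. For every embedding in any $\mathbb D^k$ and every $\Lambda>0$,*

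$$
|\langle A,Y\rangle|\le C\Big(a\min(1,1/\Lambda)+\sqrt{a\eta}\,\|Y\|\Big),
$$

*where $C$ is absolute.*

*Proof.* We may assume $a>0$. Note that $a\le\eta$. Choose an index $o$ with $N^{-1}\sum_iY_{io}^2\le\|Y\|^2$, and set row and column $o$ of $A$ to zero. This increases neither norm of $A$. By (2), it changes $\langle A,Y\rangle$ by at most $2a\|Y\|$.

Hyperbolic distance has negative type (Faraut and Harzallah, 1974). That is, $K_{ij}=(\delta_{io}+\delta_{jo}-\delta_{ij})/\Lambda$ is PSD. Off the diagonal,

$$
Y_{ij}=\delta_{io}/\Lambda+\delta_{jo}/\Lambda-1-K_{ij}.
$$

So (2) gives $|\langle A,Y\rangle|\le a(5+4\|Y\|)$. This settles the case $\Lambda\le1$.

For $\Lambda>1$, let $v_i$ be the Klein coordinates centered at $p_o$. They satisfy $|v_i|<1$ and

$$
\cosh\delta_{ij}=\cosh\delta_{io}\cosh\delta_{jo}\,(1-v_i\cdot v_j).
$$

A geometric series shows that $1/\cosh\delta_{ij}$ is PSD. Write $g=\log\cosh$. The expansion

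$$
\delta=g(\delta)+\log2-\sum_{l\ge1}\frac{1}{2l\,4^l}\binom{2l}{l}\cosh^{-2l}\delta
$$

has positive coefficients in the sum, totaling $\log2$. By the Schur product theorem and (2),

$$
\Lambda\langle A,Y\rangle=\langle A,g(\delta)-g(\Lambda)\rangle+O(a).
$$

Now define

$$
Q_{ij}=g(\delta_{ij})-g(\delta_{io})-g(\delta_{jo})+g(\Lambda)=\log\big((1-v_i\cdot v_j)\cosh\Lambda\big).
$$

Since $g$ is 1-Lipschitz, the restriction of $Q$ to the support of $A$ has norm at most $3\Lambda\|Y\|$. Away from row and column $o$, the matrix $Q$ differs from $g(\delta)-g(\Lambda)$ by two rank-one matrices, each of norm at most $\Lambda\|Y\|$. Thus

$$
\Lambda\langle A,Y\rangle=\langle A,Q\rangle+O(a+a\Lambda\|Y\|). \tag{5}
$$

For $L\ge1$, the function $s\mapsto\exp(-s^{1/L})$ is the Laplace transform of a probability measure. Each matrix $e^{-u(1-v_i\cdot v_j)}$ with $u\ge0$ is PSD. Hence

$$
F_{ij}=\exp\big(-e^{Q_{ij}/L}\big)
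$$

is PSD, with $\operatorname{tr}F\le1$. The function $\exp(-e^t)$ has bounded second derivative on $\mathbb R$. Taylor's theorem therefore gives $Q_{ij}=L(1-eF_{ij})+O(Q_{ij}^2/L)$, and so

$$
|\langle A,Q\rangle|\le C\big(La+\eta\Lambda^2\|Y\|^2/L\big).
$$

Take $L=\max(1,\sqrt{\eta/a}\,\Lambda\|Y\|)$ and substitute in (5). $\square$

**Lemma 4.** *If $N\ge4$, every embedding in $\mathbb D^2$ satisfies $\|Y\|\ge c\min(1,1/\Lambda)$, where $c>0$ is absolute.*

*Proof.* Suppose four points satisfy $|Y_{ij}|\le c_0\min(1,1/\Lambda)$ for all their pairs. The derivative of $\log(\cosh t-1)$ is at most $1+2/t$. So for a small absolute $c_0$,

$$
|\cosh\delta_{ij}-\cosh\Lambda|\le(\cosh\Lambda-1)/4\qquad(i\ne j).
$$

The $4\times4$ matrix $(\cosh\delta_{ij})$ is then negative definite on the three-dimensional space of vectors with zero sum. But in the hyperboloid model it is a Gram matrix for a form with only two negative directions. This is a contradiction. Every quadruple thus contains a pair violating the bound, and averaging over quadruples proves the lemma. $\square$

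**Lemma 5.** *Let $0<\Lambda\le\Lambda_0$ and $y\in[-1,3]$, and put*

$$
b=\frac{\cosh\Lambda-\cosh(\Lambda(1+y))}{\Lambda\sinh\Lambda}.
$$

*Then $|b|\asymp|y|$ and $b=-y+O(y^2)$, with constants depending only on $\Lambda_0$. Moreover,*

$$
y^2\ge b^2+(\Lambda\coth\Lambda)\,b^3 .
$$

*Proof.* The ratio $-b/y$ is the average of $\sinh(\Lambda u)/\sinh\Lambda$ over $u$ between $1$ and $1+y$. This average is at least $T(\Lambda_0)/2$. The integrand equals $1$ at $u=1$ and is uniformly Lipschitz on $[0,4]$. This proves the first two claims.

For the last, integrating the derivative of $\operatorname{arcosh}$ gives

$$
\psi(b):=-\frac yb=\sinh\Lambda\int_0^1\big((\cosh\Lambda-sb\Lambda\sinh\Lambda)^2-1\big)^{-1/2}\,ds .
$$

This function is convex, with $\psi(0)=1$ and $\psi'(0)=\frac12\Lambda\coth\Lambda$. Hence $\psi^2\ge2\psi-1\ge1+b\Lambda\coth\Lambda$. $\square$

**Proof of Theorem 1.** Put $\omega=1/m+N^{-1/4}$. Lemmas 1 and 2 give $\|Z\|_{\rm op}=O_{\mathbb P}(\sigma\omega)$. Disjoint pairs are independent and $\|z\|_4=O(\sigma)$, so

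$$
\|Z\|^2=\sigma^2\big(1+O_{\mathbb P}(N^{-1/2})\big). \tag{6}
$$

Obtain $A$ from $Z$ by setting to zero the entries of absolute value above $\eta=\sigma\omega^{-1/2}$. By Lemma 1,

$$
\mathbb E\|Z-A\|^2\le\mathbb Ez^6/\eta^4=O(\sigma^2\omega^2).
$$

Hence $\|A\|_{\rm op}=O_{\mathbb P}(\sigma\omega)$. Lemmas 3 and 4 now give, uniformly over embeddings in the disk and over scales,

$$
|\langle Z,Y\rangle|\le O_{\mathbb P}(\sigma\omega^{1/4})\,\|Y\|. \tag{7}
$$

Thus $\sup\Gamma\le o(\sigma^2)$. The blind embedding has gain tending to zero, so (3) and (6) give the optimal error.

For the correlation, take $\Lambda=\bar\delta$. Then $Y$ has mean zero, and the mean of $Z$ is at most $\|Z\|_{\rm op}=o(\sigma)$ in absolute value. The claim follows from (6) and (7). $\square$

**Proof of Theorem 2.** We compute the gain of Algorithm 1, and then show that no embedding gains more.

*Step 1: the sample.* Put $\eta=m^{-1/3}$. Obtain $A$ from $Z$ by setting to zero the entries of absolute value above $\eta$. Lemma 1 gives $\|Z-A\|=o(h)$.

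Let $M_{ij}=\tau(U_i,U_j)$, including the diagonal. The matrix $N^{-1}\sum\Phi(U_i)\otimes\Phi(U_i)$ is within $O_{\mathbb P}(N^{-1/2})=o(1/n)$ of $I/n$ in Frobenius norm. Hence both $\|M\|_{\rm op}$ and $\|M\|^2$ equal $(1+o(1))/n$.

Apply Lemma 2 to $w$, noting that $\sigma^2/\sqrt N=o(h^2)$. The diagonal of $M$ contributes only $O(nh/N)=o(h)$. We obtain

$$
A=-\tfrac{nh}2M+W,\qquad \|W\|_{\rm op}=o(h),\qquad \|A\|_{\rm op}\le(1+o(1))\tfrac h2. \tag{8}
$$

Fix events of probability tending to one on which these estimates hold with deterministic $o(\cdot)$ terms. We have $h=O(\sigma^2)$, $\sigma^4=o(h)$ and $\|J+Z\|^2=1+O(\sigma^2)$. So (3) and (6) give

$$
\varepsilon^2=\sigma^2-\max_\Lambda\Gamma+o(h)\qquad\text{whenever }\ \big|\max_\Lambda\Gamma\big|=O(h). \tag{9}
$$

It suffices to argue along subsequences on which $x\to x_0\in[0,\infty]$.

*Step 2: the construction.* If $x_0=0$, use the blind embedding. Otherwise replace $k$ by $\min(k,n)$, so that $1/k=O(h)$. Run Algorithm 1 with bounded $\Lambda$, and write $T=T(\Lambda)$. Set

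$$
s(U,V)=\frac nk\,\Pi\Phi(U)\cdot\Pi\Phi(V).
$$

For every $\Pi$, isotropy gives $\mathbb Es^2=1/k$, and Lemma 1 gives $\mathbb E[zs]=-h/2$.

For a fixed unit vector $v$ and $0<\zeta<1$, the quantity $(n/k)|\Pi v|^2$ differs from $1$ by more than $\zeta$ with probability at most $2e^{-ck\zeta^2}$ (Dasgupta and Gupta, 2003). Take $\zeta=m^{1/6}/\sqrt k=o(1)$, and apply this to the directions of $\Phi(U)$, $\Phi(V)$ and $\Phi(U)\pm\Phi(V)$. By Lemma 1 and Markov's inequality, with probability tending to one over $\Pi$, we have

$$
|z|\le\eta,\qquad |s|\le\eta+\zeta,\qquad \xi(U)\cdot\xi(V)=s\,(1+O(\zeta))
$$

outside a set of pairs of measure $O(e^{-c'm^{1/3}})$. All our kernels are bounded by polynomials in $m$, so this set contributes $o(h)$.

The drawn distances satisfy $\cosh\delta=\cosh\Lambda-(\cosh\Lambda-1)\,\xi(U)\cdot\xi(V)$, and $\delta\le2\Lambda$. By Lemma 5, the kernel $y=\delta/\Lambda-1$ satisfies

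$$
y=-\tfrac T2s+O(s^2+\zeta|s|)
$$

off the exceptional set. Therefore

$$
\mathbb Ey^2=\frac{T^2}{4k}+o(h),\qquad
\mathbb E[zy]=\frac{Th}4+O\Big(\frac{\eta\, m^{1/6}}{k}\Big)+o(h)=\frac{Th}{4}+o(h).
$$

The kernels $y$ and $z$ are bounded, so the sample averages differ from these means by $O_{\mathbb P}(N^{-1/2})=o(h)$. Thus

$$
\Gamma=\frac h4\Big(2T-\frac{T^2}x+o(1)\Big). \tag{10}
$$

The estimates are uniform as $\Lambda\to0$. Taking $T\to\min(x_0,1)$ proves the upper bound on the error in (a). The Euclidean limit $T=1$ proves it in (b).

*Step 3: large scales.* Now consider arbitrary embeddings in $\mathbb D^k$ and scales with $\Gamma\ge-C_0h$, where $C_0$ is fixed. Lemma 3 and (8) give

$$
|\langle Z,Y\rangle|\le Ch\min(1,1/\Lambda)+o(\sqrt h)\,\|Y\| .
$$

Since $\|Y\|^2\le2\langle Z,Y\rangle+C_0h$, it follows that $\|Y\|^2=O(h)$. If $\Lambda\to\infty$, the same inequality gives $\Gamma\le o(h)$. After passing to a subsequence, it remains to treat $\Lambda\le\Lambda_0$.

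*Step 4: a decomposition at bounded scales.* Choose an index $o$ as in Lemma 3, and let $S_1=\{i:\delta_{io}\le2\Lambda\}$. This set omits a fraction $O(h)$ of the indices. On $S_1\times S_1$, including the diagonal, define

$$
H_{ij}=\cosh\delta_{ij},\qquad B_{ij}=\frac{\cosh\Lambda-H_{ij}}{\gamma},\qquad \gamma=\Lambda\sinh\Lambda .
$$

Then $B_{ii}=T/2$, where $T=T(\Lambda)$. The hyperboloid model gives $\operatorname{rank}B\le k+2$. Lemma 5 applies off the diagonal, so the mean square of $B$ is $O(h)$.

Write $H_i,B_i$ for row means and $\bar H,\bar B$ for overall means on $S_1$. The matrix

$$
P_{ij}=\frac1\gamma\Big(\frac{H_iH_j}{\bar H}-H_{ij}\Big)
$$

is PSD. Indeed, the mean of the hyperboloid vectors is timelike, and the Lorentz form is negative definite on its orthogonal complement. Direct substitution gives $B=P+E$, where

$$
E_{ij}=B_i+B_j-\bar B-\frac{\gamma}{\bar H}(B_i-\bar B)(B_j-\bar B).
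$$

Here $\bar H\ge1$ and $\gamma$ is bounded.

Let $S=\{i\in S_1:|B_i|\le m^{-1/6}\}$. It omits a fraction $O(hm^{1/3})=o(1)$ of all indices. Restrict $B,P,E$ to $S\times S$ and extend them by zero. Then $P$ is still PSD, and

$$
\operatorname{rank}E\le2,\qquad \|E\|=O(\sqrt h),\qquad \|E\|_\infty=o(1). \tag{11}
$$

Both $\operatorname{tr}B$ and $\operatorname{tr}P$ equal $T/2+o(1)$.

*Step 5: the gain at bounded scales.* Pairs outside $S\times S$ contribute $O(\eta\sqrt{hm^{1/3}}\,\|Y\|)=o(h)$ to $\langle A,Y\rangle$. On $S\times S$, replacing $Y$ by $-B$ costs $O(\eta\|Y\|^2)=o(h)$. Hence

$$
2\langle Z,Y\rangle=\frac{ht}2+o(h),\qquad t:=-\frac4h\langle A,B\rangle .
$$

The entrywise cube of $P$ is PSD, so its entries have a nonnegative sum. Also,

$$
|B_{ij}^3-P_{ij}^3|\le C\|E\|_\infty(B_{ij}^2+E_{ij}^2).
$$

Therefore $N^{-2}\sum B_{ij}^3\ge-o(h)$. Sum the last inequality of Lemma 5 over pairs, noting that the diagonal contributes $O(1/N)$. This gives $\|Y\|^2\ge\|B\|^2-o(h)$, and so

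$$
\Gamma\le\frac{ht}2-\|B\|^2+o(h). \tag{12}
$$

We bound the two terms. First, (2), (8) and (11) give $|t|\le T+o(1)$. Second, $(\operatorname{tr}B)^2\le(k+2)\|B\|^2$. Since $T\ge T(\Lambda_0)$ and $\|B\|^2=O(h)$, this forces $1/k=O(h)$. It then gives $\|B\|^2\ge T^2/(4k)-o(h)$. For $k\le n$, we conclude that

$$
\Gamma\le\frac h4\Big(2T-\frac{T^2}x+o(1)\Big)\le\frac h4\big(\varphi(x)+o(1)\big). \tag{13}
$$

For $k>n$, note that $\langle W,B\rangle=o(h)$ by (2) and (11). So (8) gives

$$
t=2n\langle M,B\rangle+o(1)\le(2+o(1))\sqrt n\,\|B\|+o(1).
$$

As $1/n=O(h)$, we get $\|B\|^2\ge t_+^2/(4n)-o(h)$. Since $t_+\le1+o(1)$, inequality (12) again gives $\Gamma\le\frac h4(\varphi(x)+o(1))$. Together with Step 3 and (9), this proves (a).

*Step 6: parts (b) and (c).* For a fixed sample, every Euclidean embedding is a limit of rescaled hyperbolic ones with $\Lambda\to0$. Under the assumptions of (b), Step 2 shows that nearly optimal Euclidean embeddings have $\Gamma\ge-C_0h$. Applying (13) with $T\to1$ proves (b).

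For (c), take the best scale $\Lambda$, so that $\Gamma=\frac h4(\varphi(x)+o(1))$. Since $\|Y\|^2=O(h)$, we have $\bar\delta=\Lambda(1+o(1))$, and hence $T(\bar\delta)=T(\Lambda)+o(1)$. Along a subsequence with $\Lambda\to\infty$, Step 3 forces $x_0=0$, and $T\to0$. Along one with bounded $\Lambda$, Step 5 gives $x_0>0$. Then (13) forces $T$ to converge to the unique maximizer $\min(x_0,1)$. $\square$

## 6 EXAMPLES

**Lines.** For $r=1$, the variable $\sqrt m\cos\theta$ converges, with all moments, to the absolute value of a standard normal. Thus (1) gives

$$
\sigma^2\sim\frac{4(\pi-2)}{\pi^3m},\qquad k_*\sim\frac12\Big(\frac{\pi m}2\Big)^{3/2}.
$$

For $N\ge m^5$, the first expression is the asymptotically optimal squared error in the Poincaré ball of every dimension $k\ge2$.

**Half-Dimensional Subspaces.** For $m=2r$, the empirical distribution of the principal angles tends to the uniform law on $[0,\pi/2]$ (Wachter, 1980). The averages of $\theta^2$ and $\theta\sin2\theta$ tend to $\pi^2/12$ and $1/2$. Hence

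$$
k_*\sim\frac{\pi^2}6r^2,\qquad n\sim2r^2 .
$$

For $N\ge m^5$, curvature therefore stops helping at $\pi^2/6$ times the dimension of the Grassmannian. The largest improvement over the blind embedding, in any dimension, is asymptotic to $(24-\pi^2)/(8\pi^2r^2)$. The flat map $\Phi$ attains it.

**The Euclidean Equivalent of the Disk.** In both examples $k_*<n$ for large $m$, and the gain in Theorem 2(b) changes sign at $x=1/2$. So for $N\ge m^5$, Euclidean space needs $(1+o(1))k_*/2$ dimensions to match the error of the Poincaré disk. The disk reaches that error, up to $o(1/k_*)$, without using the data.

## 7 CONCLUSIONS AND LIMITATIONS

For uniformly random subspaces in high dimension, the advantage of the Poincaré disk in representation error comes from its room for nearly equidistant points. No algorithm improves on that to leading order. For large samples, Theorem 2 gives the improvement available in each higher dimension, along with the scale needed to obtain it.

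The theorems are asymptotic and concern uniform data. They do not contradict the experiments of Li and Pimentel-Alarcón (2023), which use clusters and paths, where a picture can convey real structure. We make no claim about the KL loss that GrassCaré minimizes. Finally, we have not optimized the condition $N\ge m^5$, and the corresponding law for smaller samples remains open.
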